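# Succinct Set Cover with a Gap: Three Correlated Random Strings Capture PSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruyère, Fievet, Raskin and Tamines proved that Stackelberg-Pareto synthesis is NEXPTIME-hard by way of Succinct Set Cover, where an instance $I$ made of two CNF formulas describes exponentially many elements and sets. We study how much of this hardness remains when the size of a smallest cover need only be approximated. Fix $0<\varepsilon<1$ and let $N$ be the number of elements. The problem stays NEXPTIME-complete for the factor $(1-\varepsilon)\ln N$ and is in PSPACE for the factor $(1+\varepsilon)(1+\ln N)$. Our main result is that it is PSPACE-hard up to the factor $2^{|I|^{1-\varepsilon}}$, even when every element lies in exactly three sets. For the factor $2^{\varepsilon|I|}$ it is in the polynomial hierarchy.

The main result gives a new characterization of PSPACE. Arthur-Merlin proofs in which Merlin may correlate three random strings, each of which must remain uniform, recognize exactly PSPACE. One string gives AM, and the case of two strings is left open. The same three regimes govern the number of witnesses needed to certify a finite-memory solution of a reachability Stackelberg-Pareto game.

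## 1 Introduction

Problems of reactive synthesis are often hard because a small game describes an exponentially large combinatorial object. *Stackelberg-Pareto synthesis* [8] is a clear example. A leader commits to a strategy in a game on a graph, and a follower with $t$ objectives answers with a play whose payoff is Pareto-optimal. The leader succeeds if every play that he loses is dominated, for the follower, by another play, called a *witness*. He may thus have to cover exponentially many payoffs with the limited number of witnesses that the arena allows. The authors of [8] isolate this difficulty as the *Succinct Set Cover problem* (SSC problem). They prove it NEXPTIME-complete and derive from it their NEXPTIME lower bounds for synthesis.

Those lower bounds rest on an exact budget, whereas the usual way around the hardness of set cover is to approximate. In this paper, we ask what approximation achieves on succinct instances. On explicit instances, the task is very simple when every element lies in three sets: any maximal family of elements with no set in common gives the answer within a factor 3. We show that the succinct version of this task captures all of PSPACE, even when the factor 3 is replaced by an almost exponential one.

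**Contributions.** First, we consider a set of triples of $\ell$-bit strings accepted by a circuit. We prove that it is PSPACE-hard to distinguish two extreme cases: the triples contain a perfect matching, or they can all be hit by $2^{\ell-\ell^{1-\varepsilon}}$ strings (Theorem 4.1). This gives our lower bound for the SSC problem (Theorem 4.2).

Second, we deduce a characterization of PSPACE (Theorem 4.3). Merlin chooses a joint distribution for three strings, subject only to each string being uniform. One sample is drawn and Arthur applies a deterministic polynomial-time test to it. Although there is no further interaction, these proofs recognize exactly PSPACE, with perfect completeness and error $2^{-\ell^{1-\varepsilon}}$.

Third, we locate both ends of the PSPACE regime (Theorems 3.1 and 5.1, see Table 1). We then transfer the three regimes to Stackelberg-Pareto games (Theorem 6.1 and Corollary 6.2).

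*Table 1. Approximating the SSC problem, for fixed $0<\varepsilon<1$.*

| Instances | Factor | Complexity |
|---|---|---|
| All | up to $(1-\varepsilon)\ln N$ | NEXPTIME-complete |
| All | from $(1+\varepsilon)(1+\ln N)$ to $2^{\lvert I\rvert^{1-\varepsilon}}$ | PSPACE-complete |
| Each element in three sets | from $3+\varepsilon$ to $2^{\lvert I\rvert^{1-\varepsilon}}$ | PSPACE-complete |
| All | from $2^{\varepsilon\lvert I\rvert}$ | in PH |

**Related Work.** The hardness of the exact SSC problem [8] builds on the succinct graphs of [10]. Quantitative versions of Stackelberg-Pareto synthesis are studied in [7, 9]. Umans [28] uses the name Succinct Set Cover for a different problem, which has polynomially many sets and lies in $\Sigma_2^p$.

Fractional set cover is a zero-sum game. Fortnow, Impagliazzo, Kabanets and Umans [12] observe that the value of a succinct zero-sum game can be approximated multiplicatively in PSPACE. Our PSPACE upper bound is this observation followed by standard rounding.

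On the side of hardness, the closest work is by Liu [17]. He proves that it is PSPACE-hard to decide whether some input distribution makes the output of a randomized circuit uniform, or whether the output is always far from uniform. This is a packing program, so the hardness of approximating general succinct positive linear programs is not claimed here as new. In that problem, an input occurs in one constraint for each output that it can produce, and amplifying the gap increases this number. Our result keeps the number at three while the gap becomes almost exponential, and the characterization of PSPACE depends on this. No-signaling provers give another description of PSPACE by linear programs, which mix packing and covering constraints [14, 15].

Our proofs use several known ideas. Section 4 combines the arithmetization of [20, 24, 25], the ring gadget for three-dimensional matching [13], and a concentration argument used for the slice rank of tensor powers [5]. Section 3.2 adapts the distributed algorithm of [16]. Section 5 adapts the reduction of Feige [11], in the form given by Moshkovitz [21], to instances described by CNF formulas.

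**Structure.** Section 2 defines the problems. Section 3 gives the upper bounds. Section 4 proves the main result and the characterization of PSPACE. Section 5 proves NEXPTIME-hardness. Section 6 treats Stackelberg-Pareto games, and Section 7 concludes.

## 2 Preliminaries and the Gap Problem

### 2.1 Preliminaries

**Set Systems.** A *set system* consists of a finite set $U$ of *elements* and an indexed family of sets $S_y\subseteq U$. We write $N=\max(1,|U|)$. The *frequency* of an element is the number of indices $y$ such that it belongs to $S_y$. We write $\tau$ for the least number of sets whose union is $U$, with $\tau=\infty$ if there is no cover.

A *fractional cover* gives nonnegative weights to the sets so that each element receives total weight at least 1. Its least total weight is $\tau^*$. By duality, $\tau^*$ is also the largest total weight of a *fractional packing*, which gives nonnegative weights to the elements so that each set has weight at most 1. We have

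$$\tau^*\le\tau\le(1+\ln N)\,\tau^*,\qquad\text{and}\qquad \tau\le c\,\tau^*\ \text{ if all frequencies are at most }c. \tag{1}$$

The logarithmic bound is due to Lovász [18]. For the last bound, keep the sets of weight at least $1/c$.

**Triple Systems.** A *triple system* consists of three disjoint *parts* $V_1,V_2,V_3$ of equal size and a set $R\subseteq V_1\times V_2\times V_3$. A *perfect matching* is a subset of $R$ that contains each vertex exactly once. A *vertex cover* is a set of vertices that meets every triple of $R$.

**Circuits and Formulas.** A circuit can be turned into a CNF formula of linear size by adding one variable per gate. The new variables are determined by the old ones, so the number of satisfying valuations is unchanged.

### 2.2 The Gap Problem

An *SSC instance* is a pair $I=(\phi,\psi)$ of CNF formulas. Formula $\phi$ is over a set $X$ of $m$ variables, and $\psi$ is over $X\cup Y$, where $Y$ has $n$ variables. The elements are the valuations $x$ of $X$ that satisfy $\phi$. For each valuation $y$ of $Y$, the set $S_y$ contains the elements $x$ such that $\psi(x,y)$ holds. The size $|I|$ counts variables, clauses and occurrences of literals. Deciding whether $\tau\le k$, with $k$ in binary, is NEXPTIME-complete [8].

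**Definition 2.1.** Let $\alpha\ge1$ be a function of the instance. The *gap problem with factor $\alpha$* is to decide, given an instance and an integer $k\ge1$ in binary, whether $\tau\le k$ or $\tau>\alpha k$, under the promise that one of these holds.

A factor below 1 is read as 1. Membership in a class carries over to larger factors, and hardness carries over to smaller ones. All reductions are polynomial-time many-one reductions.

### 2.3 Proofs with Correlated Strings

**Definition 2.2.** Let $c\ge 1$ be a constant. A *$c$-string verifier* computes from its input $w$, in polynomial time, a length $\ell\ge|w|$ and a circuit that tests tuples $(u_1,\dots,u_c,\pi)$ with $u_j\in\{0,1\}^\ell$. Merlin chooses any distribution on such tuples under which each $u_j$ is uniform. The *value* of $w$ is the largest probability of acceptance that he can achieve. A language is in $\mathsf{AM}_c$ if, for some such verifier, its words have value at least $2/3$ and all other words have value at most $1/3$.

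The class $\mathsf{AM}_1$ is AM, since Merlin then simply chooses his best answer $\pi$ to $u_1$.

**Example 2.3.** Take three bits, and accept the triples $100$, $010$ and $001$. View these triples as elements, with one set for each position and each value of the bit in that position. Then $\tau=2$ and $\tau^*=3/2$. Independent bits are accepted with probability $3/8$. Merlin achieves $3/4=\tau^*/2$ with the uniform distribution on $100,010,001,111$. ∎

## 3 Membership in PSPACE and in the Polynomial Hierarchy

For later use, we state the upper bounds in a slightly more general form. A family of set systems is *NP-described* if $U\subseteq\{0,1\}^m$, the sets are indexed by $\{0,1\}^n$, the numbers $m,n$ are given in unary, and the predicates $x\in U$ and $x\in S_y$ are in NP, with the instance as part of their input. SSC instances are NP-described.

**Theorem 3.1.** Fix $\varepsilon>0$. For NP-described set systems, the gap problem is

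1. in PSPACE for the factor $(1+\varepsilon)(1+\ln N)$, and for the factor $(1+\varepsilon)c$ if all frequencies are at most $c$;
2. in PH for the factor $2^{\varepsilon(m+n)}$.

Both algorithms first check that every element lies in some set, and reject otherwise. This check is in PH, so we assume from now on that $\tau$ is finite.

### 3.1 Polynomial Space

**Lemma 3.2** (see [12]). For fixed $\varepsilon>0$, a number in $[\tau^*,(1+\varepsilon)\tau^*]$ can be computed in polynomial space.

*Proof.* Luby and Nisan [19] compute such a number in NC when the incidence matrix is explicit, hence in polylogarithmic space [6]. We run this algorithm on the matrix of exponential size, and recompute each entry when it is needed. ∎

*Proof of Theorem 3.1(1).* Accept if the number of Lemma 3.2 is at most $(1+\varepsilon)k$. This holds when $\tau\le k$. When it holds, $\tau^*\le(1+\varepsilon)k$, and (1) gives $\tau\le\alpha k$. ∎

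### 3.2 The Polynomial Hierarchy

By Stockmeyer's theorem [27], the number of strings of a given length that satisfy a $\Sigma_i^p$ predicate can be approximated within any fixed factor larger than 1, in deterministic polynomial time with a $\Sigma_{i+2}^p$ oracle. For such a number $a$ and a threshold $\theta\ge1$, we can thus fix a PH predicate "$a\gtrsim\theta$" that is true when $a\ge\theta$ and false when $a\le\theta/2$.

*Proof of Theorem 3.1(2).* Let $\beta=2^{\lceil\varepsilon(m+n)/4\rceil}$ and $r=\lceil4/\varepsilon\rceil$, so that $\beta^r\ge2^{m+n}$. Start with $Z=U$, and perform *phases* $i=r,\dots,0$. Phase $i$ records $Z_i=Z$ and sets $A=\{0,1\}^n$. It then performs the following two updates for $j=r,\dots,0$.

- (a) Keep in $A$ only the indices $y$ such that $|S_y\cap Z|\gtrsim\beta^i$.
- (b) Remove from $Z$ the elements $x$ such that $|\{y\in A: x\in S_y\}|\gtrsim\beta^j$.

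The algorithm rejects if and only if $|Z_i|\gtrsim 2k\beta^{i+1}$ for some $i$. The sets $A$ and $Z$ are not stored. Each version is a predicate defined from the previous versions. There is a constant number of updates, so all these predicates, and the final test, are in PH.

We claim that $|S_y\cap Z_i|\le\beta^{i+1}$ for all $y$ and $i$. This is clear for $i=r$. At the end of phase $i$, an index that has left $A$ has fewer than $\beta^i$ elements in $Z$. An index still in $A$ has none, by update (b) for $j=0$. This proves the claim, and shows that $Z$ is empty after phase 0. In particular, if $\tau\le k$, then $|Z_i|\le k\beta^{i+1}$ for all $i$ and the algorithm accepts.

Suppose conversely that it accepts, so that $|Z_i|<2k\beta^{i+1}$ for all $i$. Consider the moment between (a) and (b) in step $(i,j)$. Each set indexed by $A$ has more than $\beta^i/2$ elements in $Z$. Each element of $Z$ lies in at most $\beta^{j+1}$ of these sets, because either $j=r$ or it survived the previous step. Counting incidences gives
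$$|A|\le 2\beta^{j+1-i}|Z_i|\le4k\beta^{j+2}.$$
Add weight $2\beta^{-j}$ to each set indexed by $A$. This costs at most $8k\beta^2$, and gives weight at least 1 to every element removed in (b). Summing over all steps, $\tau^*\le8(r+1)^2\beta^2k$. By (1), $\tau\le2^{\varepsilon(m+n)}k$ as soon as $m+n$ exceeds a constant. Smaller instances are solved exhaustively with an NP oracle. ∎

## 4 PSPACE-Hardness

This section proves our main result and its two consequences.

**Theorem 4.1.** There is a polynomial $p$ with the following property. From a closed quantified Boolean formula $\Phi$ and an integer $s\ge1$ in unary, one can construct in polynomial time a number $\ell\ge2s$ and a circuit of size at most $s\cdot p(|\Phi|)$, inputs included. The circuit defines a triple system whose parts are copies of $\{0,1\}^\ell$, and

- if $\Phi$ is true, the system has a perfect matching;
- if $\Phi$ is false, it has a vertex cover with at most $2^{\ell-s}$ vertices.

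**Theorem 4.2.** For every fixed $0<\varepsilon<1$, the gap problem for SSC instances is PSPACE-hard for the factor $2^{|I|^{1-\varepsilon}}$, even when every element has frequency three.

**Theorem 4.3.** For every constant $c\ge3$, $\mathsf{AM}_c=\mathsf{PSPACE}$. Moreover, for every fixed $0<\varepsilon<1$:

1. every PSPACE language has a three-string verifier that does not use $\pi$, with value 1 on its words and value at most $2^{-\ell^{1-\varepsilon}}$ on the other words;
2. a language that has an $\mathsf{AM}_c$ verifier with value at most $2^{-\varepsilon\ell}$ on the words outside it is in PH.

**Intuition on the Reduction.** We build an exact cover problem whose solution is a table of all the polynomials used in the interactive proof for $\Phi$. When $\Phi$ is false, the soundness of that proof yields a weighting of the items in which every available set has nonnegative weight, although the total weight is negative. Such a weighting survives the translation into triples. A product construction then turns it into a very small vertex cover without increasing the number of parts.

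### 4.1 Arithmetization

We assume that $\Phi$ is in prenex form with a CNF matrix in which each variable occurs at most three times. To achieve this, replace the occurrences of each variable $x$ by fresh variables $x_1,\dots,x_r$, quantified existentially and innermost, and add the implications $x\to x_1\to\dots\to x_r\to x$.

Let $\nu\ge1$ be the number of variables and let $d=\nu(\nu+1)$. Let $\mathbb F$ be a field of prime size $q$ with $6d\le q\le12d$. For $z\in\mathbb F^\nu$, we write $z[j\leftarrow b]$ for $z$ with its $j$-th coordinate replaced by $b$.

**Lemma 4.4** (after [25]). There are polynomials $f_0,\dots,f_d$ on $\mathbb F^\nu$, of degree at most 3 in each variable, such that $f_0$ can be evaluated in polynomial time and $f_d$ is the constant 1 if $\Phi$ is true and 0 otherwise. For $1\le i\le d$,
$$f_i(z)=g_i\big(z_{j_i},\,f_{i-1}(z[j_i\leftarrow0]),\,f_{i-1}(z[j_i\leftarrow1])\big),$$
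where the coordinate $j_i$ and the function $g_i$ are computable in polynomial time.

*Proof.* Let $f_0=\prod_C\big(1-\prod_{l\in C}(1-l)\big)$, where $C$ ranges over the clauses and a literal $l$ stands for $z_j$ or $1-z_j$. Treat the quantifiers from the innermost one outwards. For each of them, first linearize all $\nu$ variables in turn, using $g(e,a,b)=(1-e)a+eb$. Then eliminate the quantified variable, using $g(e,a,b)=ab$ for $\forall$ and $g(e,a,b)=a+b-ab$ for $\exists$.

Linearization preserves the values at Boolean points and raises no degree. Each elimination is applied to a multilinear polynomial, so it gives degree at most 2 in each variable. In the end no variable remains, and the constant is the truth value of $\Phi$. ∎

### 4.2 An Exact Cover Problem

**Items.** Put $j_0=1$. A *line in direction $j$* is a set of $q$ points of $\mathbb F^\nu$ that agree outside coordinate $j$. There are two kinds of items:

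- a *claim* $(i,z,v)$ for all $0\le i\le d$, $z\in\mathbb F^\nu$ and $v\in\mathbb F$;
- a *gate* $(i,L)$ for all $0\le i\le d$ and all lines $L$ in direction $j_i$.

There are $\Gamma=(d+1)q^{\nu-1}$ gates. With $h=q^2+1$, there are $\Gamma h$ items in all.

**Options.** An *option* is a set of items. We say that it *reads $v$ at $(i,z)$* if, among the claims $(i,z,\cdot)$, it contains only $(i,z,v)$. It *writes $v$ at $(i,z)$* if it contains all of them except $(i,z,v)$. A read and a write thus partition these $q$ claims exactly when they carry the same value.

Each gate $(i,L)$ has $M=q^4$ options, one for each univariate polynomial $P$ over $\mathbb F$ of degree at most 3. The option contains the gate itself and, for each $z\in L$, the following claims.

- If $i\ge1$, it reads $P(z_{j_i})$ at $(i-1,z)$ and writes $g_i(z_{j_i},P(0),P(1))$ at $(i,z)$.
- If $i=0$, it reads 1 at $(d,z)$ and writes $f_0(z)$ at $(0,z)$, whatever $P$ is.

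Every option has exactly $h$ items, and they can be listed in polynomial time.

**Lemma 4.5.** If $\Phi$ is true, one can choose one option per gate so that the chosen options partition the items. If $\Phi$ is false, the items have real weights such that every option has nonnegative weight and the total weight is $-dq^\nu$. These weights have absolute value at most $q$ on claims and at most $q^2$ on gates.

*Proof.* Suppose that $\Phi$ is true. At a gate $(i,L)$ with $i\ge1$, choose for $P$ the restriction of $f_{i-1}$ to $L$. At the gates $(0,L)$, choose any option. At each pair $(i,z)$, exactly one chosen option writes and exactly one reads. Both use the value $f_i(z)$, since $f_d=1$. Hence the items are partitioned.

Suppose now that $\Phi$ is false. Let $\lambda_i=2d-i$, and define
$$\mathrm{wt}(i,z,v)=\lambda_i\Big(\frac1q-[\,v=f_i(z)\,]\Big),$$
where the bracket is 1 if the equality holds and 0 otherwise. The $q$ claims at $(i,z)$ have total weight 0. Therefore reading $v$ contributes $\mathrm{wt}(i,z,v)$, and writing $v$ contributes $-\mathrm{wt}(i,z,v)$. Give weight $q-1$ to the gates with $i\ge1$, and weight $-d-2d(q-1)$ to the gates with $i=0$. The bounds on the weights follow from $q\ge6d$.

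Consider an option of a gate $(i,L)$ with $i\ge1$. Let $a$ be the number of points where it reads the value of $f_{i-1}$, and let $b$ be the number of points where it writes the value of $f_i$. Its weight is
$$(q-1)+\lambda_{i-1}(1-a)+\lambda_i(b-1)=q-\lambda_{i-1}a+\lambda_ib .$$
If $P$ is the restriction of $f_{i-1}$ to $L$, then $a=b=q$ and the weight is 0. Otherwise, two distinct polynomials of degree at most 3 agree on at most three points. Then $a\le3$, and the weight is at least $q-6d\ge0$.

An option of a gate $(0,L)$ reads $q$ incorrect values, because $f_d=0$, and writes $q$ correct ones. Its claims have weight $\lambda_d+\lambda_0(q-1)=d+2d(q-1)$, so the option has weight 0.

Finally, the total weight is that of the gates, namely
$$q^{\nu-1}\big(d(q-1)-d-2d(q-1)\big)=-dq^\nu. \qquad ∎$$

### 4.3 From Options to Triples

Let $K=2q^3$ and $\eta=1/(8q^5)$.

**Lemma 4.6.** One can construct in polynomial time a circuit defining a triple system $H$ whose parts are copies of $\{0,1\}^{\ell_0}$, for some $\ell_0\ge1$, with the following properties. If $\Phi$ is true, $H$ has a perfect matching. If $\Phi$ is false, its vertices have weights in $[-K,K]$ such that every triple has nonnegative weight, and the mean weights $\mu_1,\mu_2,\mu_3$ of the parts satisfy $\mu_1+\mu_2+\mu_3\le-\eta$.

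*Proof.* For each option $o$ of each gate $\gamma$, list its items as $o_0,\dots,o_{h-1}$. For each $r\in\mathbb Z_h$, create a vertex $a_{o,r}$ in the first part and a vertex $b_{o,r}$ in the second. The third part consists of the items, together with dummy vertices $e_{\gamma,r,j}$ for all gates $\gamma$, all $r\in\mathbb Z_h$ and all $1\le j\le M-1$. Each part has $\Gamma Mh$ vertices. For an option $o$ of $\gamma$, the triples are
$$\text{on: }(a_{o,r},\,b_{o,r},\,o_r),\qquad\qquad\text{off: }(a_{o,r+1},\,b_{o,r},\,e_{\gamma,r,j}),$$
for all $r$ and $j$. We pad the parts to the next power of two by adding disjoint triples of new vertices. The vertices can be numbered, and the triples recognized, in polynomial time.

If $\Phi$ is true, use the on-triples of the options chosen in Lemma 4.5. For the $M-1$ other options of each gate, use the off-triples, with a different $j$ for each option. Together with the padding triples, this is a perfect matching.

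If $\Phi$ is false, keep the weights of Lemma 4.5 on the items, and give weight 0 to dummy and padding vertices. For $0\le r<h$, let
$$\mathrm{wt}(a_{o,r})=\sum_{r'<r}\mathrm{wt}(o_{r'}),\qquad \mathrm{wt}(b_{o,r})=-\mathrm{wt}(a_{o,\,(r+1)\bmod h}).$$
These weights have absolute value at most $q^3+q^2\le K$. All off-triples have weight 0, and so do the on-triples with $r<h-1$. The on-triple with $r=h-1$ has the weight of $o$, which is nonnegative.

The weights of the first two parts cancel, so the total weight is $-dq^\nu$. A padded part has at most $2\Gamma Mh\le8dq^{\nu+5}$ vertices. Hence $\mu_1+\mu_2+\mu_3\le-\eta$. ∎

### 4.4 Amplifying the Gap

*Proof of Theorem 4.1.* Let $T=18K^2(s+2)/\eta^2$, which is an integer, and let $\ell=T\ell_0$. A vertex of the $j$-th part of the new system is a sequence of $T$ vertices of the $j$-th part of $H$. Three sequences form a triple if they form a triple of $H$ at each of the $T$ positions. The circuit consists of $T$ copies of the circuit for $H$ and a conjunction, so its size is at most $s\cdot p(|\Phi|)$ for some polynomial $p$.

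If $\Phi$ is true, the sequences of $T$ triples taken from a perfect matching of $H$ form a perfect matching.

If $\Phi$ is false, let $C_j$ be the set of sequences of the $j$-th part whose average weight is at least $\mu_j+\eta/3$. By Hoeffding's inequality,
$$\frac{|C_j|}{2^\ell}\le\exp\Big(-\frac{T\eta^2}{18K^2}\Big)=e^{-s-2}\le\frac{2^{-s}}3 .$$
In any triple, the three average weights have a nonnegative sum, whereas $\sum_j(\mu_j+\eta/3)\le0$. One of its three sequences therefore belongs to the corresponding $C_j$. Thus $C_1\cup C_2\cup C_3$ is a vertex cover with at most $2^{\ell-s}$ vertices. ∎

### 4.5 Consequences

*Proof of Theorem 4.2.* Let $\phi$ encode the circuit of Theorem 4.1, so that the elements correspond to the accepted triples $(u_1,u_2,u_3)$. The variables of $Y$ encode a pair $(j,u)$ with $j\in\{0,1,2,3\}$ and $u\in\{0,1\}^\ell$. Formula $\psi$ states that $j\ne0$ and $u=u_j$. This takes $O(\ell)$ clauses of constant size. Every element has frequency three, and covers correspond to vertex covers.

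We have $|I|\le s\cdot p'$, where $p'\ge2$ is polynomial in $|\Phi|$. Choose $s=(p')^{\lceil1/\varepsilon\rceil}$. Then $|I|\le s^{1+\varepsilon}$, so $|I|^{1-\varepsilon}<s$. Let $k=2^{\ell-s}$. If $\Phi$ is false, then $\tau\le k$. If $\Phi$ is true, the perfect matching gives $\tau\ge2^\ell=2^sk>2^{|I|^{1-\varepsilon}}k$. The result follows because PSPACE is closed under complement. ∎

*Proof of Theorem 4.3.* For statement 1, reduce the input $w$ to a formula $\Phi$ with $|\Phi|\ge|w|$. Use the circuit of Theorem 4.1, with $s\ge|\Phi|$ and $s\ge\ell^{1-\varepsilon}$ chosen as above. If $\Phi$ is true, Merlin takes the uniform distribution on a perfect matching. If $\Phi$ is false, acceptance requires some $u_j$ to be in the vertex cover. Each $u_j$ is uniform, so this has probability at most $2^{-s}$, whatever the correlations. Further strings can be ignored, so $\mathsf{PSPACE}\subseteq\mathsf{AM}_c$ for $c\ge3$.

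Conversely, consider a $c$-string verifier. Take as elements the tuples $(u_1,\dots,u_c)$ that are accepted with some $\pi$. For each pair $(j,u)$, take the set of elements with $u_j=u$. This set system is NP-described.

We claim that the value is $\tau^*/2^\ell$. A distribution of Merlin, restricted to acceptance and multiplied by $2^\ell$, gives a fractional packing. In the other direction, divide a fractional packing by $2^\ell$. We obtain a measure of some mass $\mu\le1$ whose marginals are bounded by the uniform distribution. If $\mu<1$, complete it by adding $1-\mu$ times the product of the normalized residual marginals. This is a valid distribution for Merlin, accepted with probability at least $\mu$ for a suitable choice of $\pi$. The claim follows, and Lemma 3.2 gives $\mathsf{AM}_c\subseteq\mathsf{PSPACE}$.

For statement 2, the claim and (1) give $\tau\ge\frac23\,2^\ell$ on the words of the language, and $\tau\le c\,2^{(1-\varepsilon)\ell}$ on the others. Since $m+n=O(\ell)$, Theorem 3.1(2) distinguishes these cases for all large $\ell$. ∎

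**Remark 4.7.** Bienvenu et al. [4] prove quantified Boolean formulas in polynomial length from polynomially many random axioms. Theorem 4.1 shows that three axioms of incompressibility suffice, provided the three strings may be correlated.

Indeed, take $s=|\Phi|^2$. For all large $\Phi$, the formula is true if and only if the circuit accepts three strings of plain Kolmogorov complexity at least $\ell-2$. Fewer than a quarter of the $\ell$-bit strings have smaller complexity, so a perfect matching contains such a triple. If $\Phi$ is false, a smallest vertex cover is computable from $\Phi$, so its members have complexity at most $\ell-s+O(|\Phi|)$.

## 5 NEXPTIME-Hardness

We now show that the logarithmic factor of Theorem 3.1 has the right leading constant, unless PSPACE = NEXPTIME.

**Theorem 5.1.** For every fixed $0<\varepsilon<1$, the gap problem for SSC instances is NEXPTIME-complete for the factor $(1-\varepsilon)\ln N$, and also for every constant factor.

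Membership follows from [8]. For hardness, fix $0<\delta\le1$ and a power of two $\kappa\ge4$ such that
$$\frac{\kappa-1}{\kappa(1+\delta)^2}\ge1-\varepsilon .$$
We write $[\kappa]=\{1,\dots,\kappa\}$.

### 5.1 A Two-Prover Game

We use the PCP theorem for NEXPTIME [1, 2, 3]. Every language in this class has a polynomial-time verifier that uses polynomially many random bits and makes a constant number $c$ of nonadaptive queries to a binary proof. It has perfect completeness and soundness error $1/2$.

Fix such a language and an input $w$. Let $B\ge|w|$ be the number of random bits, padded if necessary. In the associated game, a first prover receives the random string and must give $c$ answers that the verifier accepts. A second prover receives one of the $c$ queried positions, chosen at random, and must give the same bit as the first. On negative inputs the value is at most $1-1/(2c)$. By Raz's theorem [23], repeating this game $h$ times in parallel lowers this bound to $2^{-\gamma h}$, where $\gamma>0$ depends only on $c$.

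Choose $h=O(\log B)$ such that $2^h\ge\kappa$ and $2^{-\gamma h}<\delta/(2\kappa^2B^4)$. In the repeated game, a pair $(r,i)$ is drawn uniformly from $\mathcal R\times[c]^h$, where $\mathcal R=\{0,1\}^{hB}$.

- The first prover receives $r$ and returns $a\in\{0,1\}^{ch}$.
- The second prover receives a tuple of positions $v(r,i)$ and returns a label in $\Sigma=\{0,1\}^h$.

They win if $a$ is accepted on $r$ and the label equals the projection $a|_i$. Both answer sets have polynomial size.

### 5.2 An Explicit Family of Colorings

We need a family of exponential size whose members can each be evaluated in polynomial time. The splitting into intervals below is as in [22].

**Lemma 5.2.** For all large $B$, there is an indexed family $\mathcal B$ of maps $\Sigma\to[\kappa]$ with
$$\ln|\mathcal B|\le \frac{B^2}{\kappa-1}+O(B\log B)$$
and the following property. For every partial map $\theta:\Sigma\to[\kappa]$ defined on at most $B^2$ labels, some $b\in\mathcal B$ differs from $\theta$ at all these labels. Indices can be recognized, and maps evaluated, in time polynomial in $B$.

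*Proof.* Identify $\Sigma$ with $\mathrm{GF}(2^h)$. A polynomial of degree less than $B$ over this field defines a map $\Sigma\to[\kappa]$, by keeping the first $\log_2\kappa$ bits of its values. For a random polynomial, the values at any $B$ labels are independent and uniform. Identify the set of these polynomials with $\mathrm{GF}(2^{hB})$. Both fields can be constructed in polynomial time [26].

Let $J=\lceil2B(\kappa/(\kappa-1))^B\rceil$, and let $e_1,\dots,e_J$ be the first $J$ elements of $\mathrm{GF}(2^{hB})$. An index of $\mathcal B$ consists of

- two elements $\xi,\zeta\in\mathrm{GF}(2^{hB})$;
- a partition of $\Sigma$ into $B$ intervals, possibly empty;
- numbers $j_1,\dots,j_B\in[J]$.

On the $s$-th interval, the map is the one defined by $\xi+e_{j_s}\zeta$. There are at most $2^{2hB}(2^h+1)^BJ^B$ indices, which gives the stated bound.

Given $\theta$, choose intervals that each contain at most $B$ labels of its domain. For random $\xi$ and $\zeta$, the elements $\xi+e_j\zeta$ are uniform and pairwise independent. On a fixed interval, each of them differs from $\theta$ throughout with probability at least $(1-1/\kappa)^B$. By Chebyshev's inequality, all $J$ of them fail with probability at most $1/(2B)$. Some pair $(\xi,\zeta)$ therefore works for all $B$ intervals. ∎

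### 5.3 The Reduction

**Elements and Sets.** An element is a tuple $((r_1,i_1),\dots,(r_\kappa,i_\kappa),b)$ such that $b\in\mathcal B$ and all the $v(r_j,i_j)$ are equal. The set $S_{r,a}$ contains this element if, for some $j$,
$$r=r_j,\qquad a\text{ is accepted on }r_j,\qquad b(a|_{i_j})=j .$$
We put $k=|\mathcal R|$.

**Formulas.** Formula $\phi$ recognizes the elements. For every $j$ and every possible answer $a'$, it also determines a variable $\chi_{j,a'}$, which states that $a'$ is accepted on $r_j$ and $b(a'|_{i_j})=j$. The variables of $Y$ encode $(r,a)$, and $\psi$ expresses
$$\bigvee_{j=1}^\kappa\Big(r=r_j\ \wedge\ \bigwedge_{a'}\big(a\ne a'\vee\chi_{j,a'}\big)\Big).$$
Each disjunct is a CNF formula of polynomial size. As $\kappa$ is constant, distributing the disjunction gives a CNF formula of polynomial size.

*Proof of Theorem 5.1.* Suppose that $w$ is a positive input, and fix a correct proof. For each $r$, take the set $S_{r,a}$, where $a$ is read from the proof. Given an element, let $\sigma$ be the label that the proof assigns to its common tuple of positions, and let $j=b(\sigma)$. The set taken for $r_j$ contains the element. Hence $\tau\le k$.

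Suppose now that $w$ is negative. Let $\alpha_0=B^2/((1+\delta)\kappa)$, and assume that some cover has at most $\alpha_0k$ sets. Let $\Lambda(r)$ list the answers $a$ accepted on $r$ such that $S_{r,a}$ is in the cover. Draw $(r_1,i_1)$ uniformly. Draw the other pairs independently and uniformly among those with the same value of $v$. Each $r_j$ is then uniform. By Markov's inequality, $\sum_j|\Lambda(r_j)|\le B^2$ with probability at least $\delta/2$.

When this event occurs, the $\kappa$ sets $\{a|_{i_j}:a\in\Lambda(r_j)\}$ are not pairwise disjoint. Otherwise, let $\theta$ map the labels of the $j$-th set to $j$. The map $b$ given by Lemma 5.2 would complete the pairs into an uncovered element.

So there are fixed $j\ne j'$ such that, with probability at least $\delta/(2\kappa^2)$, both lists have at most $B^2$ answers and their projections intersect. Let the first prover answer $r$ with a random member of $\Lambda(r)$. Let the second prover, given $v$, draw $(r',i')$ uniformly subject to $v(r',i')=v$, and return the projection of a random member of $\Lambda(r')$. They answer arbitrarily when a list is empty. They win with probability at least $\delta/(2\kappa^2B^4)$, which contradicts the choice of $h$. Hence $\tau>\alpha_0k$.

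Finally, for large $B$,
$$\ln N\le \frac{B^2}{\kappa-1}+O(B\log B)\le\frac{(1+\delta)B^2}{\kappa-1}.$$
Thus $\alpha_0\ge(1-\varepsilon)\ln N$, and $\alpha_0$ also exceeds any given constant. The finitely many short inputs are treated separately. ∎

## 6 Consequences for Stackelberg-Pareto Games

We recall the setting of [8] for reachability objectives. Player 0 and Player 1 move a token along the edges of a finite graph whose vertices are divided between them. Player 0 has one target set, and *wins* the plays that visit it. Player 1 has $t$ target sets, and the *payoff* of a play is the vector in $\{0,1\}^t$ recording those that it visits. A play *dominates* another if its payoff is componentwise at least as large and is different. A strategy $\sigma_0$ of Player 0 is a *solution* if every consistent play that he loses is dominated by a consistent play.

### 6.1 The Number of Witnesses

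Let $\mathrm{wit}(\sigma_0)$ be the least number of consistent plays that together dominate all the consistent plays lost by Player 0. It is finite exactly when $\sigma_0$ is a solution. It counts the responses that must be exhibited to explain why a rational follower never makes Player 0 lose.

**Theorem 6.1.** Fix $0<\varepsilon<1$. Given a reachability game and a strategy $\sigma_0$ as an explicit Moore machine, the gap problem for $\mathrm{wit}(\sigma_0)$ is

1. NEXPTIME-complete for every constant factor;
2. in PSPACE for the factor $2(t+1)$, and PSPACE-hard for the factor $2^{t^{1-\varepsilon}}$;
3. in PH for the factor $2^{\varepsilon t}$.

The lower bounds hold even when Player 1 owns every vertex.

*Proof.* Take as elements the payoffs of lost consistent plays. If $y$ is the payoff of a consistent play, let $S_y$ contain the elements strictly below $y$. Otherwise let $S_y$ be empty. Then $\tau=\mathrm{wit}(\sigma_0)$ and $m=n=t$. This system is NP-described, because one can guess a lasso of polynomial length in the product of the arena and the machine. Theorem 3.1 gives membership in PSPACE and in PH. Guessing a cover gives membership in NEXPTIME.

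For the lower bounds, take an SSC instance. For each clause $D$ of $\psi$, add a variable $x_D$ to $X$. Add clauses to $\phi$ stating that $x_D$ is equivalent to the disjunction of the $X$-literals of $D$. This does not change the set system. Let $p$ be the resulting number of clauses of $\phi$.

Player 1 has an objective $\Omega_C$ for each clause $C$ of $\phi$, an objective $\Omega_l$ for each literal $l$ over $X$, and one more objective $\Omega_*$. Thus $t=O(|I|)$. The objective of Player 0 is also $\Omega_*$. Player 1 owns every vertex and chooses one of three sub-arenas, each ending in self-loops.

- In $G_1$, he selects a valuation $x$ of $X$, one literal at a time. The vertex of literal $l$ is a target of $\Omega_l$, and of $\Omega_C$ for the clauses $C$ containing $l$.
- In $G_2$, he selects a clause $C$ of $\phi$ and visits a vertex that is a target of every objective except $\Omega_C$.
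- In $G_3$, he first visits a vertex that is a target of every objective except the objectives $\Omega_{\neg x_D}$. He then selects a valuation $y$ of $Y$. The vertex of literal $l$ is a target of $\Omega_{\neg x_D}$ for the clauses $D$ containing $l$.

The lost plays are those of $G_1$, and none of them dominates another. The play for $x$ is dominated by the play for $C$ exactly when $x$ violates $C$. If $x$ satisfies $\phi$, its play is dominated by the play for $y$ exactly when $y$ satisfies every clause $D$ with $x_D$ false, that is, when $x\in S_y$. Therefore
$$\tau\le\mathrm{wit}(\sigma_0)\le\tau+p .$$

In the instances built for Theorems 4.2 and 5.1, we have $k\ge p$ for all large inputs. Replacing $k$ by $k+p$ thus loses at most a factor 2 in the gap. The lower bounds follow, using Theorem 4.2 with $\varepsilon/2$ in place of $\varepsilon$. ∎

### 6.2 A Larger Budget for Synthesis

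In [8, Section 7.3], an SSC instance $I$ and an integer $k$ are turned into a reachability game $\mathcal G(I,k)$ that has a solution if and only if $\tau\le k$. The integer $k$ is the number of paths through a gadget owned by Player 1. Choosing a path amounts to sending one of $k$ messages to Player 0. Replacing $k$ by $2^bk$ therefore lets the follower send $b$ more bits. Theorems 3.1, 4.2 and 5.1 directly give the following result for this family of games.

**Corollary 6.2.** Fix $0<\varepsilon<1$. Given $(I,k)$, consider the problem of distinguishing the case where $\mathcal G(I,k)$ has a solution from the case where $\mathcal G(I,2^bk)$ has none. This problem is

- NEXPTIME-complete for constant $b$;
- in PSPACE for $b=\lceil\log_2(m+1)\rceil+1$;
- PSPACE-hard for $b=\lfloor|I|^{1-\varepsilon}\rfloor$;
- in PH for $b=\lceil\varepsilon|I|\rceil$.

## 7 Conclusion

We have shown that approximating the SSC problem passes through three regimes. It is NEXPTIME-complete below the logarithmic threshold, PSPACE-complete from that threshold up to almost exponential factors, and in the polynomial hierarchy for exponential factors. PSPACE-hardness needs only three sets per element. As a consequence, the freedom to correlate three uniform strings raises Arthur-Merlin proofs to the full power of PSPACE. The same regimes apply to the number of witnesses of a finite-memory solution in a reachability Stackelberg-Pareto game.

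Three questions remain open. The first is the power of $\mathsf{AM}_2$, which lies between AM and PSPACE and corresponds to approximate matching in succinct bipartite graphs. Our reduction does not apply to it, since the ring gadget uses two parts to keep an option consistent and a third for its items. The second is the exact level of the polynomial hierarchy reached for the factor $2^{\varepsilon|I|}$. The third is the effect of additional messages in arbitrary Stackelberg-Pareto games, beyond the family of Corollary 6.2.
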